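\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}

\title{A short proof of convergence for regional resampling\\ on a reducible state space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regional resampling allows a Sequential Monte Carlo sampler to simulate quasi-stationary distributions on reducible state spaces. Griffin, Jenkins, Roberts and Spencer showed, by means of the weak Harris theorem, that for a pure death process with two transient states the weights of this sampler converge in a Wasserstein distance. In this paper their theorem is given a short, self-contained proof. The ratio of the two weights follows a random affine recursion, so the stationary distribution is the law of an explicit series, and convergence follows by subtracting two solutions. Finally the same recursion is used to find the exact range of parameters for which convergence holds, and the bias of the sampler is bounded.
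\end{abstract}

\noindent\emph{Keywords:} Quasi-stationary distributions; resampling methods; Sequential Monte Carlo; perpetuities; Wasserstein distance

\noindent\emph{2010 Mathematics Subject Classification:} Primary 60J05; Secondary 60J27, 65C05

\section{Introduction}

Quasi-stationary distributions and limiting conditional distributions (LCDs) describe the long-run state of an absorbing Markov process on the event that it has survived \cite{meleard,vandoorn}. They can seldom be computed exactly, and simulating them is delicate when the state space is reducible, since a particle system may abandon a communicating class for good. Griffin, Jenkins, Roberts and Spencer \cite{gjrs} introduced \emph{regional resampling} to prevent this. The states are divided into regions, and each resampling step restores a prescribed number of particles to every region while preserving its total weight.

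In this paper we give an elementary proof of the convergence theorem for this method \cite[Thm 4.1]{gjrs}. The proof uses nothing beyond Jensen's inequality, a geometric series, and monotone and bounded convergence.

\subsection{Wasserstein convergence and random affine maps}

\begin{defn}
For a measurable function $d\geq0$ on $(0,1)^2$, the \emph{Wasserstein-$d$ distance} between distributions $\mu$ and $\nu$ on $(0,1)$ is
\[
\cW_d(\mu,\nu)=\inf \EE[d(U,U^*)],
\]
the infimum being over all couplings of $U\sim\mu$ and $U^*\sim\nu$.
\end{defn}

The proof in \cite{gjrs}, which is the only earlier one known to us, applies the weak Harris theorem of Hairer, Mattingly and Scheutzow \cite{hms}, in the form given in \cite{hsv}. This calls for a Lyapunov inequality, a local contraction estimate, a $d$-small set, the Feller property and an auxiliary complete metric. The first three are lemmas whose proofs are deferred to Griffin's thesis \cite{thesis}. We have not been able to consult the thesis, and know these lemmas from their statements in \cite{gjrs}. Neither they nor the weak Harris theorem are used below.

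The function $V(x)=x/(1-x)$ appears in \cite{gjrs} as the Lyapunov function. We use it as a change of coordinates, in which the chain becomes a recursion $Y_n=A_nY_{n-1}+B_n$ with independent, identically distributed coefficients. The treatment of such recursions is classical. The series solving them, known as a \emph{perpetuity}, was studied by Kesten \cite{kesten} and Vervaat \cite{vervaat}. Diaconis and Freedman \cite{df} survey the general method of iterating random maps, and the use of fractional moments is also standard \cite{bdm}. Our contribution is to observe that these ideas settle the theorem directly, and we write the argument out in full.

\subsection{Motivating example: pure death process}

The setting is that of \cite[Section 4.2]{gjrs}. A process on $\{0,1,2\}$ moves from $2$ to $1$ at rate $\delta\in(0,1)$ and from $1$ to the absorbing state $0$ at rate $1$. Started from $2$, its LCD is $(\delta,1-\delta)$. The sampler keeps $N_l\geq2$ particles in state $l=1,2$, which share a total weight $w_l$ equally, and it resamples after every jump. Hence at rate $N_1$ the weight $w_1/N_1$ is lost from state $1$, and at rate $\delta N_2$ the weight $w_2/N_2$ passes from state $2$ to state $1$.

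Write $R=N_1+\delta N_2$, and let $X(n)$ be the value of $w_1/(w_1+w_2)$ after $n$ jumps. This is a Markov chain on $(0,1)$, with kernel $P$ given by
\begin{equation}\label{eq:X}
X(n+1)=
\begin{cases}
\dfrac{(N_1-1)X(n)}{N_1-X(n)} & \text{with probability } N_1/R,\\[3mm]
X(n)+\dfrac{1-X(n)}{N_2} & \text{with probability } \delta N_2/R.
\end{cases}
\end{equation}

In Section \ref{sec:proof} we state and prove the convergence theorem for \eqref{eq:X}. Section \ref{sec:further}, which is not needed for the proof, recovers the contraction estimate supplied by the weak Harris theorem, determines the exact range of parameters and bounds the mean of the limit.

\section{Convergence of regional resampling}\label{sec:proof}

\subsection{Idea and statement}

Each jump acts linearly on $(w_1,w_2)$ and multiplies $w_2$ by a constant, so it acts affinely on $w_1/w_2=V(X)$. Moreover, the distance used in \cite{gjrs} is the truncated Euclidean distance in this same coordinate. Indeed $V(x)=(1-x)^{-1}-1$, so that
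\[
d(x,y):=\min\left\{1,\left|(1-x)^{-1}-(1-y)^{-1}\right|\right\}=\min\{1,|V(x)-V(y)|\}.
\]

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$, $N_1\geq2$ and $N_2\geq\max(2,\frac1{1-\delta})$. Then the chain \eqref{eq:X} has a unique stationary distribution $\pi$ on $(0,1)$, and
\[
\cW_d(\mu P^n,\pi)\longrightarrow0\qquad\text{as }n\to\infty
\]
for every initial distribution $\mu$ on $(0,1)$. From any fixed starting point the convergence is geometric.
\end{thm}

This contains \cite[Thm 4.1]{gjrs}, where it is assumed that $N_2\geq\max(5,\frac1{1-\delta})$.

\subsection{Proof of convergence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The recursion.} The map $V$ is a bijection from $(0,1)$ to $(0,\infty)$. Substituting $Y_n=V(X(n))$ in \eqref{eq:X} gives $Y_n=A_nY_{n-1}+B_n$, where the pairs $(A_n,B_n)$ are independent of each other and of $Y_0$, and
\[
(A_n,B_n)=
\begin{cases}
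\left(1-\frac1{N_1},\ 0\right) & \text{with probability } N_1/R,\\[1mm]
\left(1+\frac1{N_2-1},\ \frac1{N_2-1}\right) & \text{with probability } \delta N_2/R.
\end{cases}
\]
The hypothesis $N_2\geq\frac1{1-\delta}$ says that $\delta N_2\leq N_2-1$, so
\[
\EE[A_1]=1+\frac1R\left(\frac{\delta N_2}{N_2-1}-1\right)\leq1.
\]
As $A_1$ is not constant, Jensen's inequality is strict and gives $\rho:=\EE[\sqrt{A_1}]<1$. Write $\Pi_n=A_1\cdots A_n$ and $\Pi_0=1$, so that $\EE[\sqrt{\Pi_n}]=\rho^n$.

\emph{The stationary distribution.} Let
\[
Z=B_1+A_1B_2+A_1A_2B_3+\cdots=\sum_{k\geq0}\Pi_kB_{k+1}.
\]
Almost surely some $B_k$ is positive, so $Z>0$. Since $B_k\leq1$ and the square root is subadditive, $\EE[\sqrt Z]\leq\sum_{k\geq0}\rho^k<\infty$, so $Z<\infty$ almost surely. Now $Z=A_1Z'+B_1$, where $Z'=B_2+A_2B_3+\cdots$ has the law of $Z$ and is independent of $(A_1,B_1)$. Therefore the law of $Z$ is stationary for $(Y_n)$, and the law $\pi$ of $V^{-1}(Z)$ is stationary for $P$.

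\emph{Convergence.} Run two copies $X$ and $X^*$ of the chain with the same pairs $(A_n,B_n)$, from initial values $X(0)\sim\mu$ and $X^*(0)\sim\nu$ independent of these pairs. The $B_n$ cancel, leaving $Y_n-Y_n^*=\Pi_n(Y_0-Y_0^*)$. Conditioning on the initial values and using $\min\{1,t\}\leq\sqrt t$, we obtain
\begin{equation}\label{eq:couple}
\cW_d(\mu P^n,\nu P^n)\leq\EE\big[\min\{1,\Pi_n|Y_0-Y_0^*|\}\big]
\leq\EE\Big[\min\big\{1,\rho^n\sqrt{|Y_0-Y_0^*|}\big\}\Big],
\end{equation}
which tends to $0$ by bounded convergence. Taking $\nu=\pi$ gives $\cW_d(\mu P^n,\pi)\to0$. If $\mu$ is also stationary then $\cW_d(\mu,\pi)=0$, and so $\mu=\pi$ because $d(x,y)\geq|x-y|$. If $\mu$ is the point mass at $x$, then \eqref{eq:couple} with $\nu=\pi$ is at most $\rho^n\big(\sqrt{V(x)}+(1-\rho)^{-1}\big)$.
\end{proof}

\begin{remark}
The square root is there to handle the case $N_2=\frac1{1-\delta}$, for example $\delta=4/5$ and $N_2=5$. This case is included in the statement of \cite[Thm 4.1]{gjrs}. However, the Lyapunov constant $\lambda$ given there is exactly $\EE[A_1]$, which then equals $1$, whereas the weak Harris theorem requires $\lambda<1$. The proof above covers this case along with the rest.
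\end{remark}

\section{Further properties of the sampler}\label{sec:further}

\subsection{Contraction in the weighted distance}

The weak Harris theorem yields a contraction for the weighted distance
\[
\tilde d(x,y)=\big(d(x,y)(1+V(x)+V(y))\big)^{1/2}.
\]
The coupling above yields it too, with explicit constants. Write $\theta=\delta N_2/(N_2-1)$ and $\lambda=\EE[A_1]=1-(1-\theta)/R$.

\begin{prop}
If $N_2>\frac1{1-\delta}$, so that $\theta<1$ and $\lambda<1$, then for all $\mu$, $\nu$ and $n$,
\[
\cW_{\tilde d}(\mu P^n,\nu P^n)\leq\left(\frac{2\lambda^n}{1-\theta}\right)^{1/2}\cW_{\tilde d}(\mu,\nu).
\]
\end{prop}

\begin{proof}
Start the two copies from $x$ and $y$. Put $u=V(x)$, $v=V(y)$ and $D=\tilde d(x,y)^2$, and note that $|u-v|\leq D$ whether or not $|u-v|\leq1$. Hence
\[
e_n:=\EE[d(X(n),X^*(n))]\leq\min\{1,\lambda^n|u-v|\}\leq\min\{d(x,y),\lambda^nD\}.
\]
The recursion gives $\EE[Y_n]\leq\lambda^nu+m$ and $\EE[Y_n^*]\leq\lambda^nv+m$, where $m=\EE[B_1]/(1-\lambda)=\theta/(1-\theta)$. By the Cauchy--Schwarz inequality,
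\[
\big(\EE[\tilde d(X(n),X^*(n))]\big)^2\leq e_n(1+2m)+e_n\lambda^n(u+v)\leq(2+2m)\lambda^nD=\frac{2\lambda^nD}{1-\theta}.
\]
Now take square roots and integrate over an arbitrary coupling of $\mu$ and $\nu$.
\end{proof}

\subsection{Range of parameters and bias}

In \cite{gjrs} the mean of $\pi$ is compared numerically with the target value $\delta$. We bound it here, and at the same time find the exact condition for convergence. That condition is the classical criterion $\EE[\log A_1]<0$ \cite{vervaat,gm}, for which we include a direct proof in the present case. Define $h(N)=-N\log(1-1/N)$, and note that $1<h(N)<N/(N-1)$ for $N\geq2$.

\begin{prop}\label{prop:sharp}
Let $\delta\in(0,1)$ and $N_1,N_2\geq2$. The chain \eqref{eq:X} has a stationary distribution $\pi$ on $(0,1)$ if and only if $\delta h(N_2)<h(N_1)$. In that case all the conclusions of Theorem \ref{thm:main} hold, and
\[
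\delta\,\frac{h(N_2)}{h(N_1)}\leq\int x\,\pi(dx)\leq\delta\,h(N_2).
\]
\end{prop}

\begin{proof}
The function $s\mapsto\EE[A_1^s]$ equals $1$ at $s=0$, where its derivative is
\[
\EE[\log A_1]=\frac{\delta h(N_2)-h(N_1)}R.
\]
If this is negative then $\EE[A_1^s]<1$ for some $s\in(0,1)$. The function $t^s$ is multiplicative, subadditive and at least $\min\{1,t\}$, so the proof of Theorem \ref{thm:main} applies with $t^s$ in place of $\sqrt t$.

Conversely, suppose that $X(0)\sim\pi$ is stationary, and put $U_n=\log(1-X(n))$. For the two moves in \eqref{eq:X}, the increment $U_1-U_0$ equals $-\log(1-X(0)/N_1)$ and $\log(1-1/N_2)$ respectively, so it is bounded. By stationarity $\max\{U_1,-k\}-\max\{U_0,-k\}$ has mean zero for every $k>0$, and its modulus is at most $|U_1-U_0|$. Letting $k\to\infty$ gives $\EE[U_1-U_0]=0$, that is,
\[
\int g(x)\,\pi(dx)=\delta h(N_2),\qquad\text{where } g(x)=-N_1\log(1-x/N_1).
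\]
The function $g$ is convex with $g(0)=0$, $g'(0)=1$ and $g(1)=h(N_1)$, so $x\leq g(x)\leq h(N_1)x$ on $(0,1)$. Integrating gives both bounds on the mean. The mean is less than $1$, so the lower bound forces $\delta h(N_2)<h(N_1)$.
\end{proof}

\subsection{Example: Equal numbers of particles}

If $N_1=N_2=N\geq2$, then by Proposition \ref{prop:sharp} the sampler converges for every $\delta\in(0,1)$, and the mean of its limit lies between $\delta$ and $\delta h(N)$. The simulations in \cite{gjrs} take $\delta=0.4$ with $N=6$ and $N=20$. In these cases the mean lies in $[0.4,0.438]$ and $[0.4,0.411]$ respectively.

\section{Conclusion}

In this paper we have proved the convergence theorem of \cite{gjrs} by following the ratio of the two regional weights. One series gives the stationary distribution, and one subtraction gives convergence, uniqueness and a geometric rate. The argument relies on each region being a single state and on resampling after every jump. For larger regions the positions of the particles within each region must also be tracked, and that case is not treated here.

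\begin{thebibliography}{99}

\bibitem{bdm}
{\sc Buraczewski, D., Damek, E. and Mikosch, T.} (2016).
{\em Stochastic Models with Power-Law Tails: The Equation $X=AX+B$}. Springer.

\bibitem{df}
{\sc Diaconis, P. and Freedman, D.} (1999).
Iterated random functions. {\em SIAM Rev.} {\bf 41,} 45--76.

\bibitem{gm}
{\sc Goldie, C.~M. and Maller, R.~A.} (2000).
Stability of perpetuities. {\em Ann. Prob.} {\bf 28,} 1195--1218.

\bibitem{thesis}
{\sc Griffin, A.} (2016).
Quasi-stationary distributions for epidemic models: simulation and characterisation. PhD thesis, University of Warwick.

\bibitem{gjrs}
{\sc Griffin, A., Jenkins, P.~A., Roberts, G.~O. and Spencer, S.~E.~F.} (2017).
Simulation from quasi-stationary distributions on reducible state spaces. {\em Adv. Appl. Prob.} {\bf 49}. Statements and numbering are cited from arXiv:1612.01872.

\bibitem{hms}
{\sc Hairer, M., Mattingly, J.~C. and Scheutzow, M.} (2011).
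Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. {\em Prob. Theory Relat. Fields} {\bf 149,} 223--259.

\bibitem{hsv}
{\sc Hairer, M., Stuart, A.~M. and Vollmer, S.~J.} (2014).
Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. {\em Ann. Appl. Prob.} {\bf 24,} 2455--2490.

\bibitem{kesten}
{\sc Kesten, H.} (1973).
Random difference equations and renewal theory for products of random matrices. {\em Acta Math.} {\bf 131,} 207--248.

\bibitem{meleard}
{\sc M\'el\'eard, S. and Villemonais, D.} (2012).
Quasi-stationary distributions and population processes. {\em Prob. Surveys} {\bf 9,} 340--410.

\bibitem{vandoorn}
{\sc van Doorn, E.~A. and Pollett, P.~K.} (2013).
Quasi-stationary distributions for discrete-state models. {\em Europ. J. Operat. Res.} {\bf 230,} 1--14.

\bibitem{vervaat}
{\sc Vervaat, W.} (1979).
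On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. {\em Adv. Appl. Prob.} {\bf 11,} 750--783.

\end{thebibliography}

\end{document}
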